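# Volatility, Not Disagreement: Loss Bounds for the Smart Grid Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning game of Le Cadre and Bedo, suppliers facing a permanent shortage order power on the basis of forecasts of arbitrary, bounded renewable generations. Their main theorem bounds the average forecasting loss of Hannan consistent suppliers by the value of a zero-sum game plus a term that depends on the suppliers' disagreements and never vanishes. We prove a strictly smaller bound that involves no disagreement and vanishes with the volatility of the generations. When productions are forecast in an interval, we also study its tightness. For identical suppliers, we determine the exact worst-case loss for all limiting production distributions, and our bound equals it under an explicit range condition. For heterogeneous suppliers, constant microgrid generations and small periodic fluctuations around interior production levels, the bound is asymptotically tight within a factor $\sqrt2$. Finally, suppliers who run gradient ascent with a common normalized step size align their forecasts without communicating. Their average loss is then asymptotically at most the value of the game, plus a term proportional to the mesh if the forecast set is finite.

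**Keywords:** Distributed Learning; Regret; Proportional Allocation; Time-Varying Games

## 1 Introduction

A supplier of renewable power must place its orders before it knows what will be produced. When shortages are shared in proportion to orders, its forecast is also a bid, since a higher forecast takes power away from its competitors. Good individual learning therefore need not produce unbiased forecasts.

Le Cadre and Bedo [8] model this situation as a repeated game in which the generations follow no probabilistic law. Their main theorem [8, Theorem 5] bounds the average loss caused by the suppliers' own forecasts by a minimax value $\tilde V_g$ plus an additional term. This term depends on the extreme disagreements between suppliers, which are themselves an outcome of the learning process. It stays positive even when all suppliers agree and production is constant.

The competition for one generator is a Tullock contest [12]. For a fixed prize, Even-Dar, Mansour and Nadav [6] show that no-regret play converges on average to equilibrium. We borrow their idea of adding up the regrets and using the convexity of each utility in the opponents' actions. Ben Mazziane et al. [3] treat other valuations, again with a fixed stage game. For time-varying games, the convergence results of Duvocelle et al. [5] and Anagnostides et al. [1] require the game to stabilize or to vary slowly. In zero-sum games, Zhang et al. [14] also measure variation by the distance to the average game.

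When the prize keeps fluctuating, the limit points of no-regret play are Bayes coarse correlated equilibria (see [7], [13]). The closest analogue of our tightness results is due to Zhang [13], who computes the worst such equilibrium of a common-value first-price auction and finds that identical play attains it. We know of no corresponding result for proportional allocation. Our use of duality is in the spirit of Nadav and Roughgarden [10].

This article addresses two questions:

- How large can the average loss of Hannan consistent suppliers be, as a function of the generations alone?
- Can suppliers remove the additional term without forming a coalition?

Section 2 recalls the model, and Section 3 analyzes the competition for one generator. Section 4 contains the main bound (Theorem 3), the tightness results (Theorem 6 and Proposition 7), and the answer to the second question (Theorem 8). Section 5 gives a numerical comparison. The longer proofs are in the appendices.

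We write $\langle a\rangle\triangleq\frac1T\sum_{t=1}^Ta(t)$ for time averages, and usually omit the time index.

## 2 The model

### 2.1 Agents and utilities

There are $n\ge2$ suppliers, each serving a microgrid, and $K$ generators. In each period, microgrid $i$ generates $\nu_i^s\in\mathcal E_s$ and generator $k$ produces $\nu_k\in\mathcal E_g\subset(0,\infty)$. Simultaneously, supplier $i$ chooses forecasts $f_i^s\in\mathcal E_s$ and $f_{ik}\in\mathcal E_g$. The generations may depend arbitrarily on the past.

Each of $\mathcal E_s,\mathcal E_g$ is either a finite set, as in [8], or a compact interval. We let $m<M$ be the extreme points of $\mathcal E_g$, and $\rho\triangleq M/m$.

The penalty coefficients $\gamma_i,\tilde\gamma_i>0$ determine

$$c_i\triangleq\frac{(n-1)(\gamma_i\tilde\gamma_i)^{-1}}{\sum_j(\gamma_j\tilde\gamma_j)^{-1}},\qquad \beta_i\triangleq1-c_i,\qquad w_i\triangleq\gamma_i\beta_ic_i,\qquad W\triangleq\sum_iw_i .$$

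The $\beta_i$ sum to one and are the equilibrium shares under complete information. We assume that every supplier is active, that is, $\beta_i>0$. The average forecast of the competitors of supplier $i$ is $g_{ik}\triangleq c_i^{-1}\sum_{j\ne i}\beta_jf_{jk}\in[m,M]$.

We keep the permanent shortage regime of [8], in which deliveries never exceed demand. The utility [8, Equation (15)] of supplier $i$ is then, up to a term independent of all forecasts,

$$-q_i+\gamma_i\sum_ku_i(f_{ik},g_{ik},\nu_k),$$

where, for demand parameters $b_1,\theta_i>0$,

$$q_i\triangleq\frac{b_1\theta_i}{4}(f_i^s-\nu_i^s)^2,\qquad u_i(y,g,\nu)\triangleq\beta_i\Big(\frac{\nu y}{\beta_iy+c_ig}-c_iy\Big).$$

The function $u_i$ is concave in $y$, and

$$u_i(y,g,\nu)-u_i(x,g,\nu)=\beta_ic_i(y-x)\Big(\frac{\nu g}{(\beta_iy+c_ig)(\beta_ix+c_ig)}-1\Big).\tag{1}$$

As in [8, Lemma 3], a supplier can compute after each period the utility that any other forecast would have earned.

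### 2.2 Losses and regret

The loss of a supplier is what it would gain by making its own forecasts exact:

$$l_i\triangleq q_i+\gamma_i\sum_k\big(u_i(\nu_k,g_{ik},\nu_k)-u_i(f_{ik},g_{ik},\nu_k)\big),\qquad l_g\triangleq\sum_il_i .$$

The main theorem of [8] concerns the forecasting loss

$$\tilde l_g\triangleq\sum_iq_i+\sum_{i,k}w_i(f_{ik}-\nu_k).$$

Its second sum is the cost of over-ordering. The value $\tilde V_g$ is the minimum over independent mixed forecasts of the maximum over generations of $\mathbb E[\tilde l_g]$.

The external regret $R_i(T)$ is the cumulative loss $l_i$ minus that of the best constant forecast vector. A strategy is *Hannan consistent* if $\limsup R_i(T)/T\le0$ almost surely, whatever the other suppliers and the generations do. For such strategies, [8, Theorem 5] states that asymptotically

$$\langle\tilde l_g\rangle\le\tilde V_g+\sum_i\gamma_i\beta_i\Big(\frac1{\xi_2(\overline D_i)}-\frac1{\xi_1(\underline D_i)}+\rho-\frac1\rho\Big)\sum_k\langle\nu_k\rangle .\tag{2}$$

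Here $\underline D_i\le\overline D_i$ are the extreme disagreements of supplier $i$, and $\xi_2\le\xi_1$ are decreasing functions. The derivation needs positive denominators, so the bracket is at least $\rho-1/\rho$.

The statement in [8] mentions consistency for an upper bound on the loss, but its proof goes through [8, Lemma 4], which uses consistency for the loss itself. We adopt the latter hypothesis. We compute the loss directly from the utility, rather than from [8, Equation (22)], which keeps the allocation denominator fixed in the benchmark.

### 2.3 Volatility measures

We define

$$r_k\triangleq\langle\sqrt{\nu_k}\rangle,\qquad s_k^2\triangleq\langle\nu_k\rangle-r_k^2,\qquad V_i\triangleq\frac{b_1\theta_i}4\min_{y\in\mathcal E_s}\langle(y-\nu_i^s)^2\rangle,$$

$$r^2\triangleq\sum_kr_k^2,\qquad s^2\triangleq\sum_ks_k^2,\qquad V\triangleq\sum_i\frac{V_i}{\gamma_i},\qquad \sigma^2\triangleq s^2+V .$$

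Thus $s_k$ is the empirical standard deviation of $\sqrt{\nu_k}$. We call $\sigma$ the *volatility*. None of these quantities depends on the forecasts.

Setting every $\nu_k=m$ and drawing each $\nu_i^s$ from its empirical distribution gives $\mathbb E[\tilde l_g]\ge\sum_iV_i$ against any mixed forecasts. Hence $\sum_iV_i\le\tilde V_g$.

Let $\mathcal R_{ik}\triangleq\max_{y\in\mathcal E_g}\langle u_i(y,g_{ik},\nu_k)-u_i(f_{ik},g_{ik},\nu_k)\rangle$. Since the utility is separable,

$$R_i(T)/T=\langle q_i\rangle-V_i+\gamma_i\sum_k\mathcal R_{ik}.\tag{3}$$

With $\varepsilon_T\triangleq\sum_i\max\{R_i(T),0\}/(\gamma_iT)$, it follows that

$$\sum_i\frac{\langle q_i\rangle}{\gamma_i}+\sum_{i,k}\mathcal R_{ik}\le V+\varepsilon_T.\tag{4}$$

We say that the suppliers *learn separately* if each $\langle q_i\rangle-V_i$ and each $\mathcal R_{ik}$ has a nonpositive upper limit almost surely. This corresponds to one consistent forecaster per coordinate, the arrangement of [8, Section 5.1].

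## 3 Competition for one generator

We introduce

$$\kappa_i\triangleq\frac1{n-1}\sum_j\gamma_jc_j-\gamma_ic_i,\qquad S\triangleq\Big(\sum_ic_i\kappa_i^2\Big)^{1/2},\qquad\lambda_0\triangleq\max_i\frac{\kappa_i}{\beta_i},$$

together with $\kappa^*\triangleq\max_i\kappa_i$ and $\gamma^*\triangleq\max_i\gamma_i$.

**Lemma 1.** *Fix a generator and a period. For $y_1,\dots,y_n>0$ and $z_i\triangleq\beta_iy_i+c_ig_i$,*

$$\sum_i\big(u_i(y_i,g_i,\nu)-u_i(f_i,g_i,\nu)\big)=\sum_i\beta_i\Big(\frac{\nu y_i}{z_i}+z_i-y_i-\nu\Big),\tag{5}$$

$$\sum_iw_if_i=\sum_i\kappa_ic_ig_i.\tag{6}$$

*Moreover, $\sum_ic_i\kappa_i=W$, $\lambda_0\ge\gamma^*$ and $W\le(1-1/n)\gamma^*$.*

*Proof of Lemma 1.* The shares add up to one, and $\sum_i\beta_ic_if_i=\sum_{i\ne j}\beta_i\beta_jf_j=\sum_i\beta_ic_ig_i$. Therefore $\sum_iu_i(f_i,g_i,\nu)=\nu-\sum_i\beta_ic_ig_i$. Equation (5) now follows from

$$u_i(y_i,g_i,\nu)+\beta_ic_ig_i=\beta_i(\nu y_i/z_i+z_i-y_i).\tag{7}$$

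Next, $\sum_{i\ne j}\kappa_i=\gamma_jc_j$. Comparing the coefficients of $f_j$ gives (6), and taking all $f_j=1$ gives $\sum_ic_i\kappa_i=W$. The same identity yields $\gamma_jc_j\le\lambda_0\sum_{i\ne j}\beta_i=\lambda_0c_j$. Finally, $\sum_i\beta_ic_i=1-\sum_i\beta_i^2\le1-1/n$. □

In particular $S>0$. For $\lambda\ge\lambda_0$ we have $\lambda-\kappa_i\ge c_i\lambda>0$, so we may set

$$\omega_i(\lambda)\triangleq\frac{\sqrt{\lambda(\lambda-\kappa_i/\beta_i)}}{\lambda-\kappa_i},$$

$$B_k(\lambda)\triangleq(\lambda-W)s_k^2+r_k^2\sum_i\frac{c_i\kappa_i^2}{\lambda-\kappa_i}+\sum_i\beta_i(\lambda-\kappa_i)\min_{y\in\mathcal E_g}\big(\sqrt y-r_k\omega_i(\lambda)\big)^2 .$$

The last sum accounts for the restrictions that $\mathcal E_g$ places on forecasts.

**Proposition 2.** *For every sequence of forecasts and generations, every $k$ and every $\lambda\ge\lambda_0$,*

$$\sum_iw_i\langle f_{ik}-\nu_k\rangle\le B_k(\lambda)+\lambda\sum_i\mathcal R_{ik}.$$

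*Proof of Proposition 2.* Fix $y_1,\dots,y_n\in\mathcal E_g$, and let $D$ be the quantity (5), so that $\langle D\rangle\le\sum_i\mathcal R_{ik}$. By (5), (6) and $c_ig_i=z_i-\beta_iy_i$,

$$\sum_iw_i(f_i-\nu)-\lambda D=(\lambda-W)\nu+\sum_i\Big(\beta_i(\lambda-\kappa_i)y_i-(\lambda\beta_i-\kappa_i)z_i-\frac{\lambda\beta_i\nu y_i}{z_i}\Big).$$

Since $\lambda\beta_i\ge\kappa_i$, the inequality of arithmetic and geometric means bounds the right-hand side by

$$(\lambda-W)\nu+\sum_i\beta_i(\lambda-\kappa_i)\big(y_i-2\omega_i\sqrt{y_i\nu}\big).$$

This expression contains no forecast. Its time average is

$$(\lambda-W)(r_k^2+s_k^2)+\sum_i\beta_i(\lambda-\kappa_i)\big((\sqrt{y_i}-r_k\omega_i)^2-r_k^2\omega_i^2\big).$$

It remains to minimize over the $y_i$ and to use

$$\sum_i\beta_i(\lambda-\kappa_i)\omega_i^2=\sum_i\Big(\lambda\beta_i-c_i\kappa_i-\frac{c_i\kappa_i^2}{\lambda-\kappa_i}\Big)=\lambda-W-\sum_i\frac{c_i\kappa_i^2}{\lambda-\kappa_i}.\qquad\square$$

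## 4 Distributed learning game

### 4.1 Upper bounds on the suppliers' average loss

We let

$$\Phi(\lambda)\triangleq\lambda V+\sum_kB_k(\lambda),\qquad\Phi\triangleq\inf_{\lambda\ge\lambda_0}\Phi(\lambda).$$

**Theorem 3.** *There is a constant $C$, depending only on $(\beta_i,\gamma_i)_i$, such that for every $T$ and every sequence of forecasts and generations,*

$$\langle\tilde l_g\rangle\le\Phi+C(r\sqrt{\varepsilon_T}+\varepsilon_T)\qquad\text{and}\qquad\Phi\le C(r\sigma+\sigma^2).\tag{8}$$

*Furthermore:*

*(i) If all suppliers are Hannan consistent then, almost surely,*

$$\langle\tilde l_g\rangle\le\min\Big\{\Phi,\ \tilde V_g+(\rho-1)\sum_i\gamma_i\beta_i\sum_k\langle\nu_k\rangle\Big\}+o(1).$$

*(ii) If they learn separately then, almost surely,*

$$\langle\tilde l_g\rangle\le\tilde V_g+\sum_k\inf_{\lambda\ge\lambda_0}B_k(\lambda)+o(1).$$

*(iii) Suppose that $\sigma>0$, that $\hat\lambda\triangleq\kappa^*+Sr/\sigma\ge\lambda_0$, and that $r_k^2\omega_i(\hat\lambda)^2\in\mathcal E_g$ for all $i,k$. Then*

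$$\Phi\le2Sr\sigma+\kappa^*\sigma^2-Ws^2.$$

Since $\rho-1<\rho-1/\rho$, the bound in (i) is strictly smaller than (2), even when the suppliers never disagree. It is zero for constant generations, in agreement with the static theory of [6].

*Proof of Theorem 3.* The constant $C$ may change from line to line. For $\lambda\ge\lambda_0\ge\gamma^*$ we have $\langle q_i\rangle\le\lambda\langle q_i\rangle/\gamma_i$. Proposition 2 and (4) therefore give

$$\langle\tilde l_g\rangle\le\Phi(\lambda)+\lambda\varepsilon_T.\tag{9}$$

On this range of $\lambda$, we have $c_i\lambda\le\lambda-\kappa_i\le C\lambda$ and $|\omega_i-1|\le|\omega_i^2-1|\le C/\lambda$. Some observed production $y=\nu_k(t)\in\mathcal E_g$ satisfies $|\sqrt y-r_k|\le s_k$. Lemma 1 also gives $\lambda-W\ge\lambda/n$. Together these facts yield

$$\lambda\sigma^2/n\le\Phi(\lambda)\le C(\lambda\sigma^2+r^2/\lambda).\tag{10}$$

Taking $\lambda=\lambda_0+r/\sigma$, or $\lambda\to\infty$ if $\sigma=0$, proves the second inequality in (8).

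The first is immediate from (9) if $\varepsilon_T=0$, so let $\varepsilon_T>0$. If $\sigma^2\le\varepsilon_T$, take $\lambda=\lambda_0+r/\sqrt{\varepsilon_T}$ in (9) and (10), and use $\Phi\ge0$. If $\sigma^2>\varepsilon_T$, then (10) shows that the infimum $\Phi$ is attained at some $\lambda\le n\Phi/\sigma^2\le C(r/\sigma+1)$. For this $\lambda$ we have $\lambda\varepsilon_T\le C(r\sqrt{\varepsilon_T}+\varepsilon_T)$, which proves (8).

The first bound in (i) follows because $r^2\le KM$ and $\varepsilon_T\to0$. For the second, the derivative of $y\mapsto y/(\beta_iy+c_ig)$ is at most $1/m$ on $[m,M]$. Comparing with the constant forecast $m\le\nu_k$ thus gives

$$\gamma_i\mathcal R_{ik}\ge w_i\langle f_{ik}-\nu_k\rangle-(\rho-1)\gamma_i\beta_i\langle\nu_k\rangle .$$

Insert this in (3), sum over $i$, and use $\sum_iV_i\le\tilde V_g$.

For (ii), we have $\sum_i\langle q_i\rangle\le\tilde V_g+o(1)$. We then apply the argument for (8) to Proposition 2, one generator at a time, with $V=0$ and with $\sum_i\max\{\mathcal R_{ik},0\}$ in place of $\varepsilon_T$.

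For (iii), the last sum in $B_k(\hat\lambda)$ is zero and $\hat\lambda-\kappa_i\ge Sr/\sigma$. Hence $\Phi(\hat\lambda)\le\hat\lambda\sigma^2-Ws^2+Sr\sigma$. □

The bounds of [8, Corollary 7 and Proposition 9] on the total loss $l_g$ contain a term of first order in $\rho-1$, even for the grand coalition. Lemma 1 gives a bound of second order in the volatility, with no coalition.

**Corollary 4.** *For every sequence of forecasts and generations,*

$$\langle l_g\rangle\le2\rho\gamma^*(4s^2+V+\varepsilon_T).$$

*Proof of Corollary 4.* See Appendix A.

### 4.2 Tightness of the bounds

The lower bounds use a standard device (see, e.g., [9]).

**Lemma 5.** *Consider a deterministic sequence of forecasts and generations along which $\limsup R_i(T)/T\le0$ for all $i$. Some Hannan consistent strategies produce these forecasts when facing these generations.*

*Proof of Lemma 5.* Each supplier follows the sequence as long as the utility functions it observes are the prescribed ones. At the first discrepancy, it switches permanently to a Hannan consistent strategy, such as that of Subsection 4.3. If it never switches, its regret is the prescribed one. Otherwise, the finitely many earlier periods do not affect its limiting average regret. □

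For identical suppliers, with common parameters $\gamma,\tilde\gamma,\theta$, we have

$$\beta_i=\frac1n,\qquad\kappa_i=\frac\gamma n,\qquad\lambda_0=\gamma,\qquad W=\frac{\gamma(n-1)}n,\qquad S=\frac{\gamma\sqrt{n-1}}n .$$

We put

$$h(y,x,\nu)\triangleq\frac{\nu y}z+z-y-\nu,\qquad\text{where } z=\frac{y+(n-1)x}n .$$

In the next two statements, the volatility measures denote their limits as $T\to\infty$, and $\Phi$ is evaluated at these limits.

**Theorem 6.** *Let the suppliers be identical and $\mathcal E_g=[m,M]$. Fix a deterministic sequence of generations. Assume that the empirical distribution of each $\nu_k$ converges weakly to some $\mu_k$, and that those of the $\nu_i^s$ converge weakly to a common limit. Define*

$$\Psi\triangleq\inf_{\lambda\ge\gamma}\Big\{\lambda V+\sum_k\min_{y\in[m,M]}\int\max_{x\in[m,M]}\big(W(x-\nu)-\lambda h(y,x,\nu)\big)\,d\mu_k(\nu)\Big\}.$$

*(i) Every Hannan consistent profile satisfies $\limsup\langle\tilde l_g\rangle\le\Psi$ almost surely. For some Hannan consistent profile, $\langle\tilde l_g\rangle\to\Psi$ and the suppliers' production forecasts always coincide.*

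*(ii) Suppose that $\tau\triangleq\sigma/r>0$, and let*

$$a_k\triangleq r_k\Big(1+\frac\tau{\sqrt{n-1}}\Big),\qquad y_k\triangleq a_kr_k\big(1-\tau\sqrt{n-1}\big),\qquad\varphi_k(\nu)\triangleq\frac{na_k\sqrt\nu-y_k}{n-1}.$$

*If, for all $k$, $y_k\ge m$ and $\varphi_k$ maps the support of $\mu_k$ into $[m,M]$, then*

$$\Psi=\Phi=\frac\gamma n\Big(2\sqrt{n-1}\,r\sigma+\sigma^2-(n-1)s^2\Big).\tag{11}$$

*Proof of Theorem 6.* See Appendix B.

For fixed $n$, the range condition in (ii) holds whenever $V$ is small and each $\mu_k$ is supported close enough to an interior point of $[m,M]$. Part (i) also shows that agreement on forecasts does not by itself improve the worst case.

**Proposition 7.** *Let the suppliers be arbitrary, $\mathcal E_g=[m,M]$, and the microgrid generations constant. Let $\nu_k(t)=\nu_k^0(1+\delta\chi_k(t))$, where $m<\nu_k^0<M$ and each $\chi_k$ is periodic with mean $0$ and mean square $1$. Denote by $\Psi_\delta$ the supremum of the deterministic limits of $\langle\tilde l_g\rangle$ achieved by Hannan consistent profiles. Then*

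$$\liminf_{\delta\downarrow0}\frac{\Psi_\delta}\Phi\ge\sqrt\vartheta,\qquad\vartheta\triangleq\max\Big\{\frac12,\ 1-\max_i\beta_i\Big\}.$$

*Proof of Proposition 7.* See Appendix C.

### 4.3 A learning strategy that aligns the forecasts

If $\mathcal E_s$ is a single point, then $\tilde V_g=0$, while (11) is positive. Hannan consistency alone therefore does not guarantee the value of the game. We now show that online gradient ascent [15], suitably normalized, does so up to discretization.

Let $\Delta$ be the largest gap between consecutive points of $\mathcal E_g$, with $\Delta=0$ for an interval. The suppliers share only the step sizes $\eta_t=\eta/\sqrt t$, for some $\eta>0$.

---

**Gradient Learning Algorithm for supplier $i$**

*Initialization.* Choose any $x_{ik}(1)\in[m,M]$ for each $k$.

*Period $t$.* Forecast $\nu_i^s$ with any strategy that is Hannan consistent for $q_i$ [4], [15]. Then, for each $k$:

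1. If $\mathcal E_g$ is finite, let $e<e'$ be consecutive points of $\mathcal E_g$ with $e\le x_{ik}(t)\le e'$. Otherwise, let $e=e'=x_{ik}(t)$.
2. Draw $f_{ik}(t)\in\{e,e'\}$ with mean $x_{ik}(t)$.
3. Let $x_{ik}(t+1)$ be the projection on $[m,M]$ of $x_{ik}(t)+\eta_t\Lambda_{ik}$, where

$$\Lambda_{ik}\triangleq\frac{\nu_kg_{ik}}{(\beta_ie+c_ig_{ik})(\beta_ie'+c_ig_{ik})}-1 .$$

---

By (1), $\Lambda_{ik}$ is the slope of the supplier's own utility divided by $w_i$. Computing it requires no communication.

**Theorem 8.** *The algorithm is Hannan consistent. If all suppliers use it, there is a constant $C$, depending only on the model parameters and $\eta$, such that for all generations, all initializations and all $i,j,k,t,T$,*

$$|f_{ik}(t)-f_{jk}(t)|\le C\big(\Delta+\exp(-\sqrt t/C)\big),\qquad|\langle f_{ik}-\nu_k\rangle|\le C\big(\Delta+T^{-1/2}\big).$$

*Consequently, $\limsup\langle\tilde l_g\rangle\le\tilde V_g+KWC\Delta$ almost surely. The constant depends on $\mathcal E_g$ only through $m$ and $M$.*

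*Proof of Theorem 8.* See Appendix D.

Neither term in the last bound can be dropped. Since $\tilde l_g$ is a sum of one term per supplier, correlating forecasts does not lower its minimax value. Generations drawn independently from a maximin distribution therefore force an average loss of at least $\tilde V_g$ in the limit, even on a coalition.

For the mesh term, take two identical suppliers, $K=1$, $\mathcal E_g=\{m,M\}$ and $\mathcal E_s$ a single point. By (1),

$$u_i(M,g,\nu)-u_i(m,g,\nu)=\frac\Delta4\Big(\frac{2\nu}{m+M}-1\Big)$$

for both values of $g$. If the productions are i.i.d. with mean $M-\Delta/4$, this difference has positive mean. By the martingale law of large numbers, a Hannan consistent supplier must then forecast $M$ with limiting frequency one. Hence $\langle\tilde l_g\rangle\to W\Delta/4$, although $\tilde V_g=0$.

## 5 Numerical illustration

Consider two identical suppliers who learn separately, with $\mathcal E_g=[1,2]$, the production range simulated in [8]. Since $\sqrt{\nu_k}\in[1,\sqrt2]$,

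$$s_k^2\le(r_k-1)(\sqrt2-r_k)\le r_k^2-1 .$$

If $s_k>0$, take $\lambda=\frac\gamma2(1+r_k/s_k)\ge\gamma$. Then $r_k^2\omega_i^2=r_k^2-s_k^2\in[1,2]$, so $B_k(\lambda)=\gamma r_ks_k$. If $s_k=0$, then $\inf B_k=0$. Using $r_k\le\sqrt2$ and $s_k\le(\sqrt2-1)/2$, we obtain the following terms in excess of $\tilde V_g$, per generator.

| Bound | Any production | Constant production |
|---|---|---|
| [8, Theorem 5] | at least $1.5\gamma$ | at least $1.5\gamma$ |
| Theorem 3(ii) | at most $\gamma r_ks_k<0.3\gamma$ | $0$ |
| Theorem 8 (gradient algorithm) | $0$ | $0$ |

## 6 Conclusion

Under permanent shortage, the volatility of the generations controls the loss of Hannan consistent suppliers, whatever their disagreements. The forecasting loss is at most of first order in the volatility, and the total loss at most of second order. Gradient learning with a common normalized step size removes the average bias of the production forecasts, up to the mesh of the forecast set.

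The exact worst-case constant for heterogeneous suppliers remains open. Our lower bounds in Subsection 4.2 also use interval forecasts and strategies tailored to the generations. They describe what Hannan consistency alone can guarantee, and leave open the worst case of a given rule such as the exponential forecaster.

## Appendix

### Appendix A: Proof of Corollary 4

Choose $y_k\in\mathcal E_g$ with $|\sqrt{y_k}-r_k|\le s_k$, and let $d_k\triangleq|\sqrt{\nu_k}-\sqrt{y_k}|$. Then $\langle d_k^2\rangle\le2s_k^2$. With $z=\beta_iy_k+c_ig_{ik}$, let $P_{ik}\triangleq|z-\sqrt{y_k\nu_k}|/\sqrt z$. The bracket in (5) equals $P_{ik}^2-d_k^2$, so (4) gives

$$\sum_{i,k}\beta_i\langle P_{ik}^2\rangle\le2s^2+V+\varepsilon_T .$$

Let $z'=\beta_i\nu_k+c_ig_{ik}$. We have

$$z'-\nu_k=(z-\sqrt{y_k\nu_k})+(\sqrt{\nu_k}-\sqrt{y_k})(\beta_i\sqrt{y_k}-c_i\sqrt{\nu_k}),$$

and hence $|z'-\nu_k|\le\sqrt M(P_{ik}+d_k)$. By (7) and $z'\ge m$,

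$$\begin{aligned}u_i(\nu_k,g_{ik},\nu_k)-u_i(y_k,g_{ik},\nu_k)&=\beta_i\Big(\frac{(z'-\nu_k)^2}{z'}-P_{ik}^2+d_k^2\Big)\\&\le\beta_i\big((2\rho-1)P_{ik}^2+(2\rho+1)d_k^2\big).\end{aligned}$$

Now compare each supplier with the constant forecast made of $(y_k)_k$ and its best constant microgrid forecast. This gives

$$\langle l_g\rangle\le\gamma^*\big(\varepsilon_T+V+(2\rho-1)(2s^2+V+\varepsilon_T)+2(2\rho+1)s^2\big),$$

which is the stated bound. □

### Appendix B: Proof of Theorem 6

*Upper bound.* Lemma 1, with all $y_i=y$, gives

$$\sum_iw_i\langle f_{ik}-\nu_k\rangle-\lambda\sum_i\mathcal R_{ik}\le\frac1n\sum_i\big\langle W(g_{ik}-\nu_k)-\lambda h(y,g_{ik},\nu_k)\big\rangle .$$

We bound each term on the right by its maximum over $g_{ik}\in[m,M]$, which is continuous in $\nu_k$. We then sum over $k$, use (4) with $\lambda\ge\gamma$, and let $T\to\infty$. This proves $\limsup\langle\tilde l_g\rangle\le\Psi$.

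*Duality.* For $\lambda=\gamma$, the maximizer $x$ in the definition of $\Psi$ is $M$. For $\lambda>\gamma$, it is the projection on $[m,M]$ of $(nz-y)/(n-1)$, where $z=\sqrt{\lambda y\nu/(\lambda-\gamma)}$. Where the projection is inactive, we have $z\le M$, and the slope in $\nu$ is $\frac n{n-1}\frac z{2\nu}\le\rho$.

We may therefore replace the pointwise maxima by a maximum over the set $\mathcal K$ of $K$-tuples $\phi$ of $\rho$-Lipschitz maps from $[m,M]$ to itself. This set is convex, and compact for the uniform norm. Define

$$A(\phi)\triangleq W\sum_k\int(\phi_k(\nu)-\nu)\,d\mu_k,\qquad J(\phi)\triangleq\sum_k\max_{y\in[m,M]}\int h(y,\phi_k(\nu),\nu)\,d\mu_k .$$

The function $h$ is concave in $y$ and convex in $x$, so $J$ is convex and continuous. The minimax theorem [11] allows an infimum and a maximum to be exchanged for a continuous convex–concave function on convex sets, when the maximum is over a compact set. Applying it first to the variables $y$ and then to $\lambda$ gives

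$$\Psi=\inf_{\lambda\ge\gamma}\max_{\phi\in\mathcal K}\big(A+\lambda(V-J)\big)=\max\big\{A+\gamma(V-J):\phi\in\mathcal K,\ J\le V\big\}.$$

The last set is nonempty, because $h(y,\nu,\nu)\le0$.

Since $Wx-\gamma h(y,x,\nu)$ increases with $x$, the objective is nondecreasing in $\phi$. The constant tuple $M$ has $J\ge0$, as $h(M,M,\nu)=0$. A maximizer with $J<0$ can thus be moved along the segment towards this tuple until $J=0$. We fix a maximizer with $0\le J\le V$.

*Attainment.* Let every supplier forecast $f_{ik}(t)=\phi_k(\nu_k(t))$. By (5) and weak convergence, which is uniform in $y$ by equicontinuity, $\sum_k\mathcal R_{ik}\to J/n$. Likewise, $V_i\to\gamma V/n$.

If $V=0$, let the microgrid forecasts be exact. Otherwise, select periods independently with probability $1-J/V$. In the selected periods, use the best constant forecast for the limiting distribution, and in the others use the exact value. By the law of large numbers, we can fix a selection for which $\langle q_i\rangle\to\gamma(V-J)/n$ for all $i$.

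Equation (3) now gives $R_i(T)/T\to0$, while $\langle\tilde l_g\rangle\to A+\gamma(V-J)=\Psi$. Lemma 5 completes the proof of (i). This construction applies to any continuous tuple with $0\le J\le V$.

*Closed form.* Part (i) and (9) give $\Psi\le\Phi$. Here $\hat\lambda=\frac\gamma n(1+\sqrt{n-1}/\tau)$, and $y_k>0$ implies $\hat\lambda\ge\gamma$. Moreover, $r_k^2\omega_i(\hat\lambda)^2=y_k$ and $m\le y_k\le r_k^2\le M$. By Theorem 3(iii), $\Phi$ is at most the right-hand side of (11).

Conversely, let $\phi_k$ be $\varphi_k$ projected on $[m,M]$. The two functions agree on the support of $\mu_k$, and $\int\varphi_k\,d\mu_k=a_k^2$. At $y=y_k$ and $x=\varphi_k(\nu)$ we have $z=a_k\sqrt\nu$, so

$$\int\partial_yh\,d\mu_k=\frac{n-1}n\int\Big(\frac{\nu\varphi_k(\nu)}{z^2}-1\Big)d\mu_k=0 .$$

By concavity, $y_k$ attains the maximum in $J$. That maximum equals

$$(a_k-r_k)(r_k-y_k/a_k)-s_k^2=\tau^2r_k^2-s_k^2 .$$

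Hence $J=\sigma^2-s^2=V$. The construction above shows that

$$\Psi\ge A=W\sum_k(a_k^2-r_k^2-s_k^2),$$

and this is the right-hand side of (11). □

### Appendix C: Proof of Proposition 7

Let $N\triangleq\sum_k\nu_k^0$. We have $V=0$, $r=\sqrt N+O(\delta^2)$ and $\sigma=\delta\sqrt N/2+O(\delta^2)$. Theorem 3(iii) applies for small $\delta$, because $\hat\lambda\to\infty$ and $r_k^2\omega_i(\hat\lambda)^2\to\nu_k^0$. With (10), it gives

$$0<\Phi\le SN\delta+O(\delta^2).\tag{12}$$

Fix $\tau>0$ with $\tau^2S^2<\vartheta$, and set

$$\bar a\triangleq\frac{\tau W}{n-1},\qquad a_i\triangleq\frac{\bar a-\tau c_i\kappa_i}{\beta_i},\qquad G_i\triangleq2\bar a-\tau\kappa_i .$$

From $\sum_ic_i=n-1$ and $\sum_ic_i\kappa_i=W$, we obtain

$$\sum_j\beta_ja_j=\bar a,\qquad\sum_{j\ne i}\beta_ja_j=\tau c_i\kappa_i,\qquad\sum_ic_iG_i^2=\tau^2S^2 .$$

We can therefore choose a probability vector $\alpha$ with $\vartheta\alpha_i>c_iG_i^2$ for all $i$.

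We next find $p\in\mathbb R^n$, with sum $P$, such that for all $i$,

$$H_i\triangleq p_i\big(c_i(1-P)+\beta_i(P-p_i)\big)\ge\vartheta\alpha_i/4 .$$

The choice $p=\alpha/2$ gives $H_i=\alpha_i(1-\beta_i\alpha_i)/4$. This suffices unless $\beta_j\alpha_j>1/2$ for some $j$. In that case $\vartheta=1/2$ and $1/2<\alpha_j<1$, and we take $p_j=1/2$ and $p_i=\alpha_i/(4(1-\alpha_j))$ for $i\ne j$. Then $P=3/4$, $H_j=1/8$, and $H_i\ge p_i/4\ge\alpha_i/8$ for $i\neq j$.

Let the microgrid forecasts be exact, and let

$$f_{ik}(t)=\nu_k^0\big(1+\delta a_i+\delta p_i\chi_k(t)/\beta_i\big).$$

These forecasts lie in $[m,M]$ for small $\delta$. For a deviation to the constant $y=\nu_k^0(1+\delta(a_i+x))$, the last factor in (1) is

$$\delta\Big(-G_i-\beta_ix+\chi_k\big(1-P+\tfrac{\beta_i}{c_i}(P-p_i)\big)\Big)+O(\delta^2).$$

The mean of (1) over a period, divided by $\nu_k^0\delta^2$, thus converges locally uniformly in $x$ to

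$$-\beta_ic_ix(G_i+\beta_ix)-H_i\le c_iG_i^2/4-H_i<0 .$$

This limit is a strictly concave quadratic, and the functions converging to it are concave. Their maximizers therefore stay bounded, and their maxima are negative for small $\delta$. So Lemma 5 applies.

By (6), the limiting average loss is $N\delta\sum_i\kappa_i\cdot\tau c_i\kappa_i=\tau S^2N\delta$. We divide by (12), let $\delta\downarrow0$, and then let $\tau S\uparrow\sqrt\vartheta$. □

### Appendix D: Proof of Theorem 8

We fix a generator and omit $k$.

*Consistency.* For finite $\mathcal E_g$, let $\bar u_t$ be the piecewise linear interpolation on $\mathcal E_g$ of $u_i(\cdot,g_i(t),\nu(t))$. For an interval, let $\bar u_t$ be that function itself. It is concave, and by (1), $\beta_ic_i\Lambda_i$ is a bounded supergradient at $x_i(t)$.

On a compact interval, projected ascent along bounded supergradients, with steps proportional to $t^{-1/2}$, has regret $O(\sqrt T)$ for every sequence of concave functions [15]. The differences $u_i(f_i(t),g_i(t),\nu(t))-\bar u_t(x_i(t))$ are bounded martingale differences, so their average tends to zero almost surely. Hence $\limsup\mathcal R_{ik}\le0$, and (3) gives Hannan consistency.

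*Alignment.* Let $X\triangleq\sum_j\beta_jx_j$ and $\Omega_t\triangleq\max_ix_i(t)-\min_ix_i(t)$. The rounding points are within $\Delta$ of the states, and the formula for $\Lambda_i$ is Lipschitz. Also,

$$c_i^{-1}\sum_{j\ne i}\beta_jx_j=X+\beta_i(X-x_i)/c_i .$$

It follows that

$$\Lambda_i=\frac\nu X-1+\zeta_i(X-x_i)+O(\Delta),\qquad\zeta_i\triangleq\frac{\nu\beta_i}{c_iX^2}\in[\zeta_-,\zeta_+],\tag{13}$$

where $\zeta_-,\zeta_+>0$ are constants. Let $t_0$ be the first period with $\eta_t\le\min\{m,1/\zeta_+\}$.

For $t\ge t_0$, the term $\zeta_i(X-x_i)$ in the update multiplies $x_i-X$ by a factor in $[0,1-\zeta_-\eta_t]$. The term $\nu/X-1$ translates all states equally, and the projection does not increase distances. Since $X$ lies between the extreme states,

$$\Omega_{t+1}\le(1-\zeta_-\eta_t)\Omega_t+C_1\Delta\eta_t$$

for some constant $C_1$. By induction,

$$\Omega_t\le\frac{C_1\Delta}{\zeta_-}+M\exp\Big(-\zeta_-\sum_{t'=t_0}^{t-1}\eta_{t'}\Big).$$

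This proves the first inequality of the theorem, after enlarging $C$ to cover $t<t_0$. It also gives $\sum_{t\le T}\Omega_t=O(1+\Delta T)$.

*Absence of bias.* We use a telescoping argument of the kind employed for a single learner in [2]. By (13), $\Lambda_i=\nu/x_i-1+O(\Omega_t+\Delta)$. For $t\ge t_0$, the point $x_i+\eta_t(\nu/x_i-1)$ is a convex combination of $x_i$ and $\nu$, so it belongs to $[m,M]$. The projection is nonexpansive, and therefore

$$x_i(t+1)=x_i(t)+\eta_t\Big(\frac{\nu(t)}{x_i(t)}-1+O(\Omega_t+\Delta)\Big).$$

Squaring gives

$$\frac{x_i(t+1)^2-x_i(t)^2}{2\eta_t}=\nu(t)-x_i(t)+O(\Omega_t+\Delta+\eta_t).$$

Since $1/\eta_t$ increases, summation by parts bounds the sum of the left-hand sides over $t_0\le t\le T$ by $M^2/\eta_T$ in absolute value. Hence $|\langle x_i-\nu\rangle|=O(\Delta+T^{-1/2})$. As $|f_i-x_i|\le\Delta$, the second inequality follows.

The bound on the loss then follows from $\sum_i\langle q_i\rangle\le\sum_iV_i+o(1)\le\tilde V_g+o(1)$. □
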